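\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\gap}{\hat{\mathcal J}-\mathcal J}
\newcommand{\Vin}{V_{\mathrm{in}}}
\newcommand{\Vout}{V_{\mathrm{out}}}
\newcommand{\Pin}{\Pi_{\mathrm{in}}}
\newcommand{\Pout}{\Pi_{\mathrm{out}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\spa}{span}
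\DeclareMathOperator{\tr}{tr}

\title{\bfseries Superconvergence of linear quadratic control with\\
Koopman operator learning and the Nystr\"om method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much control performance is lost when a kernel
Koopman model is replaced by its Nystr\"om approximation with $m$ landmarks. The
known bound on the excess objective of the linear quadratic regulator has order
$m^{-1}\log m$. We prove the rate $m^{-2}$ for every bounded kernel, and the
rate $m^{-4}$ for Gaussian and sufficiently smooth Mat\'ern kernels on bounded
domains. These rates hold for any dataset, weights and given initial state, once
the random subspaces are enlarged to dimension at most $3m$. For data from a
trajectory and the usual weights, the unmodified algorithm attains them from all
but a small fraction of the training states. Matching lower bounds show that
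both exponents are optimal.
\end{abstract}

\section{Introduction}

Linear control design can be applied to a nonlinear system by lifting the state
to a space of functions and fitting linear dynamics there. This is the
\emph{Koopman operator} approach to control \cite{korda,overview}. A
\emph{reproducing kernel Hilbert space} (RKHS) is a convenient space for the
lift, but fitting a model to $n$ samples then involves an $n\times n$ linear
system. The Nystr\"om method \cite{williams} lowers this cost by working in the
span of $m$ lifted training states, called landmarks. It has been studied for
regression \cite{rudi} and for the identification of autonomous and controlled
systems \cite{meanti,bevanda}.

Its effect on the linear quadratic regulator (LQR) was quantified by Caldarelli
et al.\ \cite{source}, whose work is the closest to ours. For a fixed training
set, they bound the errors on the transition and Riccati operators by
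$O(\sqrt{\log m/m})$. Following Mania et al.\ \cite{mania}, they deduce that the
Nystr\"om gain has excess objective $O(\log m/m)$ on the exact kernel model
\cite[Theorem~8]{source}. To our knowledge, this is the best bound available.
The Hilbert space perturbation theory of Perdomo et al.\ \cite{perdomo} is also
quadratic in the model error, and assumes a state weight that is bounded below.
Recent work such as \cite{heeg,tang} examines how lifted models relate to the
nonlinear plant. That is a separate source of error, which we leave aside, as
does \cite{source}.

In this paper, we show that the excess objective can be of \emph{fourth} order
in the model error. The leading part of the Nystr\"om error acts on directions
orthogonal to the landmarks. When states and costates both stay close to the
span of the landmarks, this part is always multiplied by a second small factor.
Such a doubling of the order is classical for Galerkin methods
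\cite{sloan,babuska} and for weakly coupled regulators \cite{kokotovic}. We
establish it for the Nystr\"om regulator, in which the model is refitted on a
random subspace, two different projectors appear, and the state weight need not
respect either of them.

\begin{table}[t]
\centering
\caption{Rates for the excess objective at a fixed confidence level. The plain
construction is that of \cite{source}, and the enriched one is given by
\eqref{e:enriched}. In the last three rows the states lie in a fixed cube of
$\R^d$. A dagger marks a rate for which we prove a matching lower bound.}
\label{t:rates}
\medskip
\begin{tabular}{lllll}
\toprule
Kernel & Landmarks & Bound of \cite{source} & Plain & Enriched\\
\midrule
Any bounded kernel & uniform & $m^{-1}\log m$ & $m^{-1}$ $\dagger$ & $m^{-2}$ $\dagger$\\
Mat\'ern, $\nu<d/2$ & uniform & $m^{-1}\log m$ & $m^{-1-2\nu/d}$ & $m^{-2-4\nu/d}$ $\dagger$\\
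Mat\'ern, $\nu>d/2$; Gaussian & uniform & $m^{-1}\log m$ & $m^{-2}$ $\dagger$ & $m^{-4}$ $\dagger$\\
Mat\'ern, any $\nu$ & half greedy & not covered & $m^{-1-2\nu/d}$ & $m^{-2-4\nu/d}$ $\dagger$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{t:rates} summarizes the rates. In more detail:
\begin{itemize}
\item we prove the rate $m^{-2}$ for every bounded kernel, and faster rates for
Mat\'ern and Gaussian kernels, however the training states are distributed;
\item we give conditions under which the algorithm of \cite{source} attains
these rates unchanged, and we improve its bound when those conditions fail;
\item we remove the lower bound on the Riccati operator assumed in
\cite{source}, together with the assumptions made there on the approximate model;
\item we prove that the exponents are optimal, and that the unchanged algorithm
cannot attain them in full generality.
\end{itemize}
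Section~\ref{s:background} fixes the notation. Sections~\ref{s:id}
and~\ref{s:lqr} describe the models and their regulators. The upper bounds are
stated in Section~\ref{s:theory} and the lower bounds in Section~\ref{s:lower}.
The appendices contain the longer proofs.

\section{Background and notation}\label{s:background}

The plant has state $x\in\R^d$, input $u\in\R^{n_u}$ and dynamics
\begin{equation}\label{e:plant}
x_{t+1}=f(x_t,u_t)=f_0(x_t)+\mathfrak Bu_t .
\end{equation}
We are given $n$ triples $(x_i,u_i,y_i)$ with $y_i=f(x_i,u_i)$. They are fixed
throughout, and probabilities refer only to the landmarks. The data
\emph{consist of $N$ trajectories} if they split into $N$ runs within which
$y_i=x_{i+1}$.

Let $k$ be a positive definite kernel on $\R^d$ with real RKHS $\cH_1$, and let
$\psi(x)=k(x,\cdot)$, so that $h(x)=\ip{h,\psi(x)}$ for $h\in\cH_1$. Gaussian and
Mat\'ern kernels are positive, and we normalize them by $k(x,x)=1$. The Mat\'ern
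kernel of smoothness $\nu>0$ has a spectral density comparable to
$(1+\|\omega\|^2)^{-\nu-d/2}$. Its RKHS is therefore the Sobolev space
$H^{\nu+d/2}(\R^d)$, with an equivalent norm.

\paragraph{Notations}
The symbol $\|\cdot\|$ stands for Hilbert and operator norms, and
$(a\otimes b)c=\ip{b,c}a$. The orthogonal projector onto a subspace $V$ is
$\Pi_V$, and $\Pi_V^\perp=I-\Pi_V$. An operator $L$ is \emph{stable} if
$\sum_{t\ge0}\|L^t\|<\infty$, that is, if its spectral radius is less than one.

\section{Koopman system identification}\label{s:id}

\subsection{The exact kernel model}

Let $\cH=\cH_1\times\R^{n_u}$ and $\phi_i=(\psi(x_i),u_i)$. Define
$S:\cH\to\R^n$ and $Z:\cH_1\to\R^n$ by
$Sv=n^{-1/2}(\ip{\phi_i,v})_{i\le n}$ and $Zh=n^{-1/2}(h(y_i))_{i\le n}$. Ridge
regression of $\psi(y_i)$ on $\phi_i$, with parameter $\gamma>0$, gives
\begin{equation}\label{e:G}
G=[A\ \ B]=Z^*(SS^*+\gamma I)^{-1}S=Z^*S(S^*S+\gamma I)^{-1}.
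\end{equation}
The exact kernel model is $z_{t+1}=Az_t+Bu_t$, started at $z_0=\psi(x_0)$.

\subsection{Nystr\"om approximation}

Select $m\le n$ of the $x_i$ and $m$ of the $y_i$ as landmarks, and let $V_x$ and
$V_y$ be the spans of their lifts. The landmarks are \emph{uniform} if each of
the two samples is uniform, with or without replacement. The two samples may
depend on each other. Take finite-dimensional spaces $\Vin\supseteq V_x$ and
$\Vout\supseteq V_y$, with projectors $\Pin$ and $\Pout$, and let
$\Pi=\operatorname{diag}(\Pin,I)$ on $\cH$. The Nystr\"om model is
\begin{equation}\label{e:tG}
\tilde G=[\tilde A\ \ \tilde B]=\Pout G'\Pi,\qquad
G'=[A'\ \ B']=Z^*(S\Pi S^*+\gamma I)^{-1}S .
\end{equation}
The estimator of \cite{source} corresponds to $\Vin=V_x$ and $\Vout=V_y$. We call
this the \emph{plain} construction.

\section{Kernels and Koopman LQR}\label{s:lqr}

\paragraph{LQR for the exact model}
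Fix a bounded operator $Q\succeq0$ on $\cH_1$ and a matrix $R\succ0$. For a gain
$M:\cH_1\to\R^{n_u}$, define
\[
\cJ(M)=\sum_{t\ge0}\big(\ip{z_t,Qz_t}+\ip{Mz_t,RMz_t}\big),\qquad
z_t=(A+BM)^t\psi(x_0).
\]
A \emph{stabilizing solution} is a pair $(P,K)$, with $P\succeq0$ and $L=A+BK$
stable, such that
\begin{equation}\label{e:dare}
Q+K^*RK+L^*PL-P=0,\qquad RK+B^*PL=0 .
\end{equation}
With $W=R+B^*PB$, these equations are equivalent to the usual gain formula and
Riccati equation,
\begin{equation}\label{e:dare2}
K=-W^{-1}B^*PA,\qquad P=Q+A^*PL .
\end{equation}
For $z_+=Az+Bu$, they imply
$\ip{z,Qz}+\ip{u,Ru}+\ip{z_+,Pz_+}-\ip{z,Pz}=\|W^{1/2}(u-Kz)\|^2$. Summing over
time gives the standard cost difference identity (see, e.g., \cite{fazel}): if
$A+BM$ is stable, then
\begin{equation}\label{e:diff}
\cJ(M)-\ip{z_0,Pz_0}=\sum_{t\ge0}\|W^{1/2}(M-K)z_t\|^2 .
\end{equation}
This holds for any $z_0\in\cH_1$. Hence $\ip{z_0,Pz_0}$ is the least cost of a
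stabilizing gain, and there is at most one stabilizing solution.

\paragraph{LQR for the approximate model}
Let $(\tilde P,\tilde K)$ be the stabilizing solution for
$(\tilde A,\tilde B,\tilde Q,R)$, where $\tilde Q=Q$ except in the case described
in the next paragraph. Since $\tilde G$ takes values in $\Vout$, the gain is
computed from a matrix Riccati equation on that space. As in \cite{source}, we
study the excess objective
\[
\gap,\qquad\text{where }\hat\cJ=\cJ(\tilde K)\text{ and }\cJ=\cJ(K).
\]

\paragraph{Reconstruction weights}
To penalize the physical state, one regresses it on its lift. With
$Yv=n^{-1/2}(\ip{y_i,v})_{i\le n}$ and $\lambda>0$, the exact and Nystr\"om
reconstruction maps are
\[
C=Y^*(ZZ^*+\lambda I)^{-1}Z,\qquad
\tilde C=Y^*(Z\Pout Z^*+\lambda I)^{-1}Z\Pout .
\]
We call $Q=qI+C^*Q'C$, with $q\ge0$ and $Q'\succeq0$, a \emph{reconstruction
weight}. For such a weight our results also allow
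$\tilde Q=qI+\tilde C^*Q'\tilde C$, which avoids computing $C$. The experiments
of \cite{source} use this $\tilde Q$ with $q=0$.

\paragraph{Overall pipeline}
The \emph{enriched} construction has three steps:
\begin{enumerate}
\item select the landmarks, and set
\begin{equation}\label{e:enriched}
\Vin=V_x+V_y+\spa\{\psi(x_0)\},\qquad \Vout=V_x+V_y+QV_y ;
\end{equation}
\item fit the model \eqref{e:tG};
\item solve the Riccati equation on $\Vout$ to obtain $\tilde K$.
\end{enumerate}
Both spaces have dimension at most $3m$. The term $QV_y$ may be omitted for a
reconstruction weight. Otherwise one needs the values $\ip{\psi(x),Q^j\psi(x')}$
for $j\le3$. Counting these as kernel evaluations, the cost remains $O(nm^2)$ for
fixed $d$ and $n_u$.

If a single gain must serve all initial states, we use the \emph{iterated gain}
\begin{equation}\label{e:iter}
K'=-(R+\tilde B^*\tilde P\tilde B)^{-1}\tilde B^*\tilde P\,\Pout A',
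\qquad\text{which satisfies }K'\Pin=\tilde K .
\end{equation}
It is the analogue of Sloan's iterated Galerkin solution \cite{sloan}. By the
Woodbury identity it is also computed in $O(nm^2)$ operations, but evaluating
$K'\psi(x)$ takes $n$ kernel values instead of $O(m)$.

\section{Theoretical analysis}\label{s:theory}

All our bounds are deterministic consequences of one measure of the quality of
the landmarks. Randomness and kernel smoothness enter only when that measure is
estimated.

\paragraph{Layout}
After the hypotheses in Section~\ref{s:hyp}, we treat the transition operator in
Section~\ref{s:trans}, the Riccati operator and the gain in Section~\ref{s:ric},
and the objective in Section~\ref{s:obj}.

\subsection{Hypotheses}\label{s:hyp}

The following two assumptions are in force throughout.

\begin{assumption}[Bounded kernel]\label{a:kernel}
There is $\kappa>0$ with $k(x,x)\le\kappa^2$ for all $x$.
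\end{assumption}

\begin{assumption}[Well-posed exact problem]\label{a:dare}
Equation \eqref{e:dare} has a stabilizing solution.
\end{assumption}

Put $\bar\kappa^2=\kappa^2+\max_i\|u_i\|^2$, and fix a number
\[
\Gamma\ge\max\Big\{\|G\|,\ \|P\|,\ \|K\|,\ \|R\|,\ \|R^{-1}\|,\
\sum_{t\ge0}\|L^t\|\Big\}.
\]
Note that $\Gamma\ge1$ and $\|Q\|\le\|P\|\le\Gamma$. When $Q$ is treated as a
reconstruction weight, we require that $\Gamma$ also bound $\|C\|$, $\|Q'\|$,
$\gamma/\lambda$ and $\max_i\|y_i\|/\bar\kappa$. We write $a\lesssim b$ if
$a\le c_\Gamma b$, where $c_\Gamma$ depends only on $\Gamma$. In particular,
$c_\Gamma$ does not depend on $n$, $m$, $d$ or the landmarks.

\begin{remark}
In \cite{source}, Assumption~\ref{a:dare} is obtained from stabilizability and
detectability through \cite{hager}. That work also assumes these properties for
the Nystr\"om model, as well as $P\succeq I$. We need neither. The condition on
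$P$ is restrictive: by \eqref{e:dare2}, $P$ has finite rank whenever $Q$ does, so
no rescaling gives $P\succeq I$ for $Q=C^*Q'C$ on an infinite-dimensional RKHS.
On the other hand, our constants involve $\max_i\|u_i\|$, which those of
\cite{source} do not.
\end{remark}

\subsection{Accuracy of the approximate transition operator}\label{s:trans}

For a subspace $V\subseteq\cH_1$, let
\[
\cE_x(V)=\sup\Big\{\frac1n\sum_{i=1}^n|h(x_i)|:\ h\perp V,\ \|h\|\le1\Big\},
\]
and define $\cE_y(V)$ in the same way from the $y_i$. Neither increases when $V$
grows. From now on, $r>0$ and $\epsilon$ are numbers such that
\begin{equation}\label{e:r}
\cE_x(V_x)\le r,\qquad \cE_y(V_y)\le r,\qquad \epsilon=\bar\kappa r/\gamma .
\end{equation}
The analysis of \cite{source} uses the root mean square of $h$ in place of its
mean absolute value. Our smaller quantity is a worst-case quadrature error, of a
kind studied in \cite{bach,chatalic,hayakawa}. To estimate it, let $w_0=\kappa$.
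For $j\ge1$, let $w_j$ be any positive number such that some subspace of
dimension at most $j$ lies within distance $w_j$ of every $\psi(x_i)$ and
$\psi(y_i)$. The choice $w_j=\kappa$ is always valid.

\begin{lemma}[Uniform landmarks]\label{l:sampling}
Let $\delta\in(0,1)$, $\ell=\lceil\log_2(2/\delta)\rceil$, $m\ge2\ell$ and
$p=\lfloor m/(2\ell)\rfloor$. With probability at least $1-\delta$, uniform
landmarks satisfy \eqref{e:r} with
\begin{equation}\label{e:rm}
r=\frac{12}{p}\Big(\sum_{j=0}^{p-1}w_j^2\Big)^{1/2}.
\end{equation}
For $w_j=\kappa$, this is at most $24\kappa\sqrt{\ell/m}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sampling}.
\end{proof}

The next lemma shows that refitting on the subspace is a second-order effect. To
first order, $\tilde G$ is the compression $\Pout G\Pi$.

\begin{lemma}[Expansion of $\tilde G-G$]\label{l:G}
If $\epsilon\le1/2$, then
\begin{equation}\label{e:Delta}
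\tilde G-G=-\Pout^\perp G-\Pout G\Pi^\perp+\Pout(G'-G)\Pi,
\end{equation}
where $\|\Pout^\perp G\|\le\epsilon$, $\|G\Pi^\perp\|\le(1+\|G\|)\epsilon$ and
$\|G'-G\|\le2(1+\|G\|)\epsilon^2$. In particular,
$\|\tilde G-G\|\le(3+2\|G\|)\epsilon$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:G}.
\end{proof}

\subsection{Convergence analysis for the Riccati operator and the gain}
\label{s:ric}

The effect of the two leading terms of \eqref{e:Delta} on the gain is governed by
\[
\theta=\|\Pin^\perp G\|+\|A\Pout^\perp\|+\|\Pout^\perp QG\| .
\]
The first term measures how far the states are from $\Vin$ after one step. The
other two measure how far the costates $Pz_t$ are from $\Vout$. We always have
$\theta\lesssim1$.

\begin{definition}\label{d:bal}
The construction is \emph{balanced} if both of the following hold:
\begin{itemize}
\item[(L)] $\Vin$ and $\Vout$ both contain $V_x+V_y$, or the data consist of $N$
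trajectories with $\kappa N/n\le r$;
\item[(W)] $\Vout$ contains $QV_y$, or $Q$ is a reconstruction weight.
\end{itemize}
\end{definition}

The enriched construction is always balanced. The value \eqref{e:rm} is at least
$\kappa/m$. With this value, the plain construction is thus balanced whenever
$N\le n/m$, for instance for a single trajectory, and $Q$ is a reconstruction
weight or a multiple of the identity.

\begin{theorem}[Convergence rates for $\tilde P-P$ and the gains]\label{t:gain}
There is $c_0>0$, depending only on $\Gamma$, such that the following holds for
$\epsilon\le c_0$. The stabilizing solution $(\tilde P,\tilde K)$ exists, and
\begin{align}
\|\tilde P-P\|+\|\tilde K-K\|+\|K\Pin^\perp\|&\lesssim\epsilon,\label{e:first}\\
\|\tilde K-K\Pin\|+\|K'-K\|&\lesssim\epsilon(\epsilon+\theta).\label{e:second}
\end{align}
Both gains $M\in\{\tilde K,K'\}$ stabilize the exact model, with
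$\sum_t\|(A+BM)^t\|\le2\Gamma$. If the construction is balanced, then
$\theta\lesssim\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

\subsection{Convergence analysis of the LQR objective}\label{s:obj}

We can now state the main result.

\begin{theorem}[Convergence rate for $\gap$]\label{t:main}
Let Assumptions~\ref{a:kernel} and~\ref{a:dare} hold, and let \eqref{e:r} hold
with $\epsilon\le c_0$. For every initial state $x_0$,
\begin{equation}\label{e:expansion}
\Big|(\gap)^{1/2}-\|W^{1/2}K\Pin^\perp\psi(x_0)\|\Big|
\lesssim\kappa\,\epsilon(\epsilon+\theta),
\end{equation}
and in particular $\gap\lesssim\kappa^2\epsilon^2$. If the construction is
balanced, then:
\begin{enumerate}
\item[(a)] $\gap\lesssim\kappa^2\epsilon^4$ whenever $\psi(x_0)\in\Vin$, and hence
always for the enriched construction;
\item[(b)] for each $\beta\in(0,1)$, the initial state $x_0=x_i$ satisfies
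\[
\gap\lesssim\Big(\kappa+\frac{n_u\gamma}{\beta\bar\kappa}\Big)^2\epsilon^4
\]
for all but at most $\beta n$ indices $i$;
\item[(c)] $\cJ(K')-\cJ\lesssim\kappa^2\epsilon^4$ for all $x_0\in\R^d$
simultaneously.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z_t=(A+B\tilde K)^t\psi(x_0)$, so that $\sum_t\|z_t\|\le2\Gamma\kappa$. By
\eqref{e:diff}, $(\gap)^{1/2}$ is the $\ell^2$ norm of the sequence
\[
W^{1/2}(\tilde K-K\Pin)z_t-W^{1/2}K\Pin^\perp z_t,\qquad t\ge0 .
\]
By \eqref{e:second}, the first term has norm
$\lesssim\epsilon(\epsilon+\theta)\|z_t\|$. For $t\ge1$ we have
$z_t=G(z_{t-1},\tilde Kz_{t-1})$, so \eqref{e:first} gives
\[
\|K\Pin^\perp z_t\|\le\|K\Pin^\perp\|\,\|\Pin^\perp G\|\,
(1+\|\tilde K\|)\|z_{t-1}\|\lesssim\epsilon\theta\|z_{t-1}\| .
\]
Only the second term at $t=0$ is left, and the triangle inequality in $\ell^2$
proves \eqref{e:expansion}. The bound $\kappa^2\epsilon^2$ follows from
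\eqref{e:first} and $\theta\lesssim1$.

Now suppose that the construction is balanced, so that
$\theta\lesssim\epsilon$. Part (a) is immediate from \eqref{e:expansion}. For
(b), each coordinate of $x\mapsto K\Pin^\perp\psi(x)$ is a function orthogonal to
$V_x$, of norm at most $\|K\Pin^\perp\|$. Therefore
\[
\frac1n\sum_{i=1}^n\|K\Pin^\perp\psi(x_i)\|\le n_u\,r\,\|K\Pin^\perp\|
\lesssim\frac{n_u\gamma}{\bar\kappa}\,\epsilon^2 ,
\]
and we conclude by Markov's inequality and \eqref{e:expansion}. Part (c) follows
from \eqref{e:diff} with $M=K'$, since $\|K'-K\|\lesssim\epsilon^2$.
\end{proof}

We call the landmarks \emph{half greedy} if each of the two samples is built as
follows. First, $\lceil m/2\rceil$ states are chosen one at a time, each with the
lift farthest from the span of the previous lifts. This is pivoted Cholesky
factorization, and costs $O(nm^2)$. The remaining states are then drawn
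independently and uniformly.

\begin{corollary}[Rates in the number of landmarks]\label{c:rates}
Each of the following holds for the enriched construction with probability at
least $1-\delta$.
\begin{enumerate}
\item[(a)] For any bounded kernel, uniform landmarks and
$m\ge\ell\max\{2,(24\kappa\bar\kappa/(c_0\gamma))^2\}$,
\[
\gap\lesssim\kappa^2\Big(\frac{\kappa\bar\kappa}{\gamma}\Big)^4\,
\frac{\log^2(2/\delta)}{m^2}.
\]
\item[(b)] Let the training states lie in a fixed cube, and let the landmarks be
uniform. For a Mat\'ern kernel, $\gap$ is $O(m^{-2-4\nu/d})$ if $\nu<d/2$,
$O(m^{-4}\log^2m)$ if $\nu=d/2$, and $O(m^{-4})$ if $\nu>d/2$. For a Gaussian
kernel it is $O(m^{-4})$.
\item[(c)] On a fixed cube, half greedy landmarks give $\gap=O(m^{-2-4\nu/d})$
for every Mat\'ern kernel.
\end{enumerate}
In (b) and (c), $m$ must exceed a threshold. The threshold and the implied
constants depend only on $\Gamma,\bar\kappa,\gamma,\delta$, the kernel and the
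cube. The same rates in $m$ apply to parts (b) and (c) of Theorem~\ref{t:main}.
Their square roots apply to the plain construction, for any data, weights and
initial state.
\end{corollary}
\begin{proof}
Part (a) combines Lemma~\ref{l:sampling} with Theorem~\ref{t:main}. The values of
$r$ that give (b) and (c) are computed in Appendix~\ref{app:smooth}.
\end{proof}

\section{Lower bounds}\label{s:lower}

We now test these rates on an explicitly solvable family of problems. Every
dataset in this section comes from a system of the form \eqref{e:plant} with
$n_u=1$. We take $Q=I$, $\gamma=\kappa=1$, $\bar\kappa=\sqrt2$ and $R\in\{1,2\}$.
Assumption~\ref{a:dare} holds with $P\succeq I$ and $\Gamma=2$, so the constants
of Theorem~\ref{t:main} are uniform over the family. In a maximum over $R$, the
same landmarks are used for both values.

\begin{theorem}[Lower bounds for $\gap$]\label{t:lower}
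For all sufficiently large $m$, there are datasets and initial states with the
following properties. The constant $c>0$ does not depend on $m$.
\begin{enumerate}
\item[(a)] Fix a Mat\'ern kernel on $\R^d$. For every $\Vin$ spanned by the lifts
of at most $m$ points of $\R^d$, and every $\Vout\supseteq V_y$, we have
$\max_R(\gap)\ge cm^{-2}$. There is also a dataset in $[0,1]^d$ for which this
holds with $cm^{-2-4\nu/d}$.
\item[(b)] Fix a Mat\'ern or Gaussian kernel. The states lie in $[0,1]^d$, and for
uniform landmarks the following holds with probability at least $1/2$. The
enriched construction has $\max_R(\gap)\ge cm^{-4}$ at one initial state, and the
plain construction has $\gap\ge cm^{-2}$ at another.
\item[(c)] For the kernel $\exp(-\|x-x'\|^2/2)$ on $\R^{2m+1}$ and uniform
landmarks, the plain construction has $\gap\ge cm^{-1}$ with probability at least
$1/2$.
\end{enumerate}
\end{theorem}
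\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (a), applied with $2m+1$ in place of $m$, covers the enriched construction.
It shows that no landmark rule that ignores $R$ can improve the exponents in
Corollary~\ref{c:rates}(a) and (c). Part (b) shows that uniform sampling
saturates at $m^{-4}$. By part (c), the dimension-free rate $m^{-2}$ is false for
the plain construction unless the problem is restricted, as it is in
Theorem~\ref{t:main}.

\section{Conclusions}

We have shown that the excess objective of a Nystr\"om-based regulator is of
fourth order in the approximation error when the subspaces capture the states,
the costates and the initial condition. This improves the known rate
$m^{-1}\log m$ to $m^{-2}$, and to $m^{-4}$ for smooth kernels on bounded
domains, at the same order of computational cost. Both exponents are optimal in
the worst case. The guarantees compare the approximate regulator with the exact
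kernel regulator. Transferring them to the nonlinear plant requires a separate
bound on the error of the lifted model.

\appendix

\section{Error induced by the landmarks}

\subsection{Proof of Lemma~\ref{l:sampling}}\label{app:sampling}

The proof follows a classical variance reduction pattern (see, e.g.,
\cite{novak}). One part of the sample approximates the lifted states, and the
other integrates the residual. We treat $\cE_x$; the argument for $\cE_y$ is the
same. Let $\Xi,\Xi_1,\Xi_2,\dots$ be independent copies of $\psi(x_i)$ with $i$
uniform.

\paragraph{Integrating the residual}
Fix a finite-dimensional space $V_0$, and let $V=V_0+\spa\{\Xi_1,\dots,\Xi_p\}$.
Every $h\perp V$ satisfies $\ip{h,\Xi_l}=0$ for $l\le p$. Let $\sigma_l$ be
independent random signs, and take suprema over $h\perp V_0$ with $\|h\|\le1$.
Symmetrization and the contraction principle \cite[Chapter~11]{blm} give
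\begin{align}
\E\,\cE_x(V)
&\le\E\sup_h\Big(\E|\ip{h,\Xi}|-\frac1p\sum_{l}|\ip{h,\Xi_l}|\Big)
\le\frac2p\,\E\sup_h\sum_l\sigma_l|\ip{h,\Xi_l}|\notag\\
&\le\frac2p\,\E\Big\|\sum_l\sigma_l\Pi_{V_0}^\perp\Xi_l\Big\|
\le\frac{2}{\sqrt p}\big(\E\|\Pi_{V_0}^\perp\Xi\|^2\big)^{1/2}.\label{e:sym}
\end{align}

\paragraph{Size of the residual}
Take any $p$ lifted training states, and let $d_i$ be the distance from the
$i$th to the span of the others. Order them so that $d_1\ge\dots\ge d_p$. We
claim that $d_j\le2w_s$, where $s=\lfloor j/2\rfloor$.

We may assume $d_j>0$. The Gram matrix $M$ of the first $j$ vectors is then
invertible. The entry $(M^{-1})_{ii}$ is the inverse squared distance from the
$i$th vector to the span of the other $j-1$, so $\tr M^{-1}\le j/d_j^2$.
Projecting onto the subspace that defines $w_s$ gives $M=M_1+M_2$, with
$M_1,M_2\succeq0$, $\operatorname{rank}M_1\le s$ and $\tr M_2\le jw_s^2$. For
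$j-s$ orthonormal vectors $v_a\in\ker M_1$, the Cauchy--Schwarz inequality yields
\[
(j-s)^2\le\Big(\sum_av_a^TMv_a\Big)\Big(\sum_av_a^TM^{-1}v_a\Big)
\le\frac{j^2w_s^2}{d_j^2}.
\]
Since $j-s\ge j/2$, the claim follows.

Now let the $p$ vectors be independent copies of $\Xi$, and let $V_0$ be the span
of $p-1$ of them. By exchangeability,
\[
\E\|\Pi_{V_0}^\perp\Xi\|^2=\frac1p\,\E\sum_{j=1}^pd_j^2
\le\frac8p\sum_{j=0}^{p-1}w_j^2 .
\]

\paragraph{Confidence level}
By \eqref{e:sym} and Jensen's inequality, the span $V$ of $2p$ independent draws
satisfies $\E\,\cE_x(V)\le2\sqrt8\,p^{-1}(\sum_{j<p}w_j^2)^{1/2}\le r/2$. Hence
$\cE_x(V)>r$ has probability at most $1/2$. A sample of $m$ independent draws
contains $\ell$ disjoint blocks of size $2p$, and $V_x$ contains the span of each
block. So $\cE_x(V_x)>r$ has probability at most $2^{-\ell}\le\delta/2$.

For sampling without replacement, complete the set of distinct drawn indices
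uniformly to a set of size $m$. By symmetry this set is uniform, and its span
contains the previous one. A union bound over $\cE_x$ and $\cE_y$ ends the proof
of \eqref{e:rm}. The last statement of the lemma follows from
$p\ge m/(4\ell)$.\qed

\subsection{Mat\'ern and Gaussian kernels}\label{app:smooth}

Write $k(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}\hat k(\omega)\,d\omega$, and
suppose that $\hat k(\omega)=O((1+\|\omega\|^2)^{-\nu-d/2})$. A Gaussian kernel
satisfies this for every $\nu$. Split the cube into $M^d$ equal subcubes. On each
one, use tensor-product Lagrange interpolation of a fixed degree $s>\nu$, with
equispaced nodes $\xi_a$ and basis polynomials $l_a$. This interpolation has a
bounded Lebesgue constant, so by Taylor's theorem it approximates
$e^{\mathrm i\omega\cdot x}$ within $O(\min\{1,\|\omega\|/M\}^s)$. For $x$ in the
subcube, it follows that
\[
\Big\|\psi(x)-\sum_al_a(x)\psi(\xi_a)\Big\|^2
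=\int\Big|e^{\mathrm i\omega\cdot x}-\sum_al_a(x)e^{\mathrm i\omega\cdot\xi_a}
\Big|^2\hat k(\omega)\,d\omega=O(M^{-2\nu}).
\]
There are $O(M^d)$ nodes, so we may take $w_j=O(j^{-\nu/d})$. The value
\eqref{e:rm} is then $O(m^{-1/2-\nu/d})$, $O(m^{-1}\sqrt{\log m})$ or
$O(m^{-1})$, according as $\nu<d/2$, $\nu=d/2$ or $\nu>d/2$. With
Theorem~\ref{t:main}, this proves Corollary~\ref{c:rates}(b).

For (c) we use the following result of Binev et al.\ \cite[Theorem~3.1]{binev}.
Let a compact subset of a Hilbert space lie in the ball of radius $b$ and, for
each $j\ge1$, within distance $bj^{-\alpha}$ of a subspace of dimension at most
$j$. Then it lies within distance $c_\alpha bj^{-\alpha}$ of the span of its
first $j$ greedily chosen elements. Thus the span $V_0$ of the greedy landmarks
satisfies $\max_i\|\Pi_{V_0}^\perp\psi(x_i)\|=O(m^{-\nu/d})$. The remaining
landmarks contain $\ell$ blocks of size $p$. Applying \eqref{e:sym} and Markov's
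inequality to each block, and repeating the argument for the $y_i$, gives
\eqref{e:r} with $r=O(m^{-1/2-\nu/d})$ and probability at least $1-\delta$.\qed

\section{Expansion of the transition operator}\label{app:G}

Let $V$ be a finite-dimensional subspace, and let $\eta_i$ be vectors in any
Hilbert space. Testing against unit vectors shows that
\begin{equation}\label{e:basic}
\Big\|\Pi_V^\perp\,\frac1n\sum_i\psi(x_i)\otimes\eta_i\Big\|
\le\cE_x(V)\max_i\|\eta_i\| ,
\end{equation}
and likewise with $y_i$ and $\cE_y$. We combine this with a general fact about
ridge regression.

\begin{lemma}\label{l:ridge}
Let $T$ and $X$ be bounded operators with values in $\R^n$, let $\Lambda$ be an
orthogonal projector on the domain of $T$, and let $\mu>0$. Set
$H=X^*(TT^*+\mu I)^{-1}T$ and $H'=X^*(T\Lambda T^*+\mu I)^{-1}T$. If
$\|\Lambda^\perp T^*T\|$ and $\|\Lambda^\perp T^*X\|$ are at most $\mu e$, then
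$\|H\Lambda^\perp\|\le(1+\|H\|)e$. If also $e\le1/2$, then
$\|H'-H\|\le2(1+\|H\|)e^2$.
\end{lemma}
\begin{proof}
The normal equation is $\mu H=X^*T-HT^*T$. Multiplying it on the right by
$\Lambda^\perp$ gives the first bound. By the resolvent identity,
\[
H'-H=X^*(T\Lambda T^*+\mu I)^{-1}\,T\Lambda^\perp T^*\,(TT^*+\mu I)^{-1}T
=(H'\Lambda^\perp)\,\Lambda^\perp T^*T(T^*T+\mu I)^{-1}.
\]
Hence $\|H'-H\|\le e\|H'\Lambda^\perp\|\le e\|H\Lambda^\perp\|+e\|H'-H\|$, and
the second bound follows.
\end{proof}

\paragraph{Proof of Lemma~\ref{l:G}}
We have $Z^*S=\frac1n\sum_i\psi(y_i)\otimes\phi_i$ and
$S^*S=\frac1n\sum_i\phi_i\otimes\phi_i$. By \eqref{e:basic}, Lemma~\ref{l:ridge}
applies with $T=S$, $X=Z$, $\mu=\gamma$, $\Lambda=\operatorname{diag}(\Pi_V,I)$
and $e=\bar\kappa\,\cE_x(V)/\gamma$. This gives the second inequality below, and
\eqref{e:G} with \eqref{e:basic} gives the first:
\begin{equation}\label{e:anyV}
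\|\Pi_V^\perp G\|\le\frac{\bar\kappa}{\gamma}\,\cE_y(V),\qquad
\|A\Pi_V^\perp\|\le(1+\|G\|)\frac{\bar\kappa}{\gamma}\,\cE_x(V).
\end{equation}
Take $V=\Vout$ in the first and $V=\Vin$ in the second, noting that
$G\Pi^\perp=[A\Pin^\perp\ \ 0]$. The bound on $G'-G$ is the second part of
Lemma~\ref{l:ridge} for $V=\Vin$. Identity \eqref{e:Delta} is a rearrangement of
\eqref{e:tG}.\qed

\paragraph{The approximate weight}
Let $\Delta_Q=\tilde Q-Q$. For $\epsilon\le1/(2\Gamma^2)$, we claim that
\begin{equation}\label{e:dQ}
\|\Delta_Q\|\lesssim\epsilon,\qquad\|G^*\Delta_QG\|\lesssim\epsilon^2 .
\end{equation}
Only the case $\Delta_Q=\tilde C^*Q'\tilde C-C^*Q'C$ needs proof. By
\eqref{e:basic}, Lemma~\ref{l:ridge} applies with $T=Z$, $X=Y$, $\mu=\lambda$,
$\Lambda=\Pout$ and $e=\Gamma^2\epsilon$. It gives
$\|C\Pout^\perp\|\lesssim\epsilon$ and $\|\tilde C-C\Pout\|\lesssim\epsilon^2$.
Therefore $\|\tilde C-C\|\lesssim\epsilon$ and
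\[
\|\tilde CG-CG\|\le\|\tilde C-C\Pout\|\,\|G\|+\|C\Pout^\perp\|\,\|\Pout^\perp G\|
\lesssim\epsilon^2 ,
\]
which imply \eqref{e:dQ}.

\section{Proof of Theorem~\ref{t:gain}}\label{app:gain}

We first linearize the Riccati equation by a fixed-point argument, in the spirit
of \cite{konstantinov,mania}. We then use \eqref{e:Delta} to show that the linear
term is small on $\Vin$. The constant $c_0\le1/(2\Gamma^2)$ is decreased finitely
many times, always as a function of $\Gamma$ alone.

Write $\Delta=\tilde G-G$. Define $E:\cH_1\to\cH$ and $U:\R^{n_u}\to\cH$ by
$Ez=(z,Kz)$ and $Uu=(0,u)$, so that $L=GE$ and $B=GU$. Expanding $(L+D)^t$ and
grouping the products by the number of factors $D$ shows that
\begin{equation}\label{e:robust}
\sum_{t\ge0}\|(L+D)^t\|\le\sum_{j\ge0}\Gamma^{j+1}\|D\|^j\le2\Gamma
\qquad\text{if }\|D\|\le\frac1{2\Gamma}.
\end{equation}

\paragraph{Existence and linearization}
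Let $F(\pi,h)$ be the pair of left-hand sides in \eqref{e:dare}, evaluated at
$(G,Q)+\pi$ and $(P,K)+h$. Here $h$ and $F$ lie in the Banach space of pairs
formed by a bounded self-adjoint operator and a gain, and the perturbation of $Q$
is self-adjoint. Pairs carry the sum of the operator norms. The map $F$ is a
polynomial with $F(0,0)=0$. Since $RK+B^*PL=0$, its derivative
$\mathcal D=\partial_hF(0,0)$ is
\[
\mathcal D(\dot P,\dot K)=(L^*\dot PL-\dot P,\ \ W\dot K+B^*\dot PL).
\]
This map is triangular. Its first block has inverse
$X\mapsto-\sum_tL^{*t}XL^t$, and $\|W^{-1}\|\le\|R^{-1}\|$. Hence some $b\ge1$,
depending only on $\Gamma$, bounds $\|\mathcal D^{-1}\|$ and the first two
derivatives of $F$ on $\{\|\pi\|\le1,\ \|h\|\le1\}$.

Take $\pi=(\Delta,\Delta_Q)$. By Lemma~\ref{l:G} and \eqref{e:dQ},
$\|\pi\|\lesssim\epsilon$. The map $\Phi(h)=h-\mathcal D^{-1}F(\pi,h)$ satisfies
$\|\Phi(0)\|\le b^2\|\pi\|$ and $\|\Phi'(h)\|\le b^2(\|\pi\|+\|h\|)$. For small
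$c_0$, it is $\frac12$-Lipschitz on the closed ball of radius $2b^2\|\pi\|$, and
so maps that ball into itself. Its fixed point $h$ defines a solution
$(\tilde P,\tilde K)=(P,K)+h$ of the approximate equations, with
$\|h\|\lesssim\epsilon$.

Both $\tilde L=\tilde A+\tilde B\tilde K$ and $A+B\tilde K$ differ from $L$ by
$\lesssim\epsilon$ in norm, so \eqref{e:robust} applies to them. The first
equation in \eqref{e:dare} then gives
$\tilde P=\sum_t\tilde L^{*t}(\tilde Q+\tilde K^*R\tilde K)\tilde L^t\succeq0$.
Thus $(\tilde P,\tilde K)$ is the stabilizing solution. Moreover,
$\|K\Pin^\perp\|\lesssim\|A\Pin^\perp\|\lesssim\epsilon$ by \eqref{e:dare2}. This
proves \eqref{e:first}.

By Taylor's formula, $h$ differs from
$(P_1,K_1)=-\mathcal D^{-1}\partial_\pi F(0,0)\pi$ by $\lesssim\epsilon^2$ in
norm. In particular,
\begin{equation}\label{e:taylor}
\|\tilde K-K-K_1\|\lesssim\epsilon^2 .
\end{equation}
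Put $\Theta=G^*P\Delta$. Differentiating \eqref{e:dare} in $(G,Q)$ gives
\begin{align}
P_1&=\sum_{t\ge0}L^{*t}\big(\Delta_Q+E^*\Theta E+E^*\Theta^*E\big)L^t,
\label{e:P1}\\
K_1&=-W^{-1}\big(U^*\Theta^*E+U^*\Theta E+U^*G^*P_1GE\big).\label{e:K1}
\end{align}

\paragraph{The linear term is small}
From $P=Q+A^*PL$ we obtain
\begin{equation}\label{e:costate}
\|\Pout^\perp PG\|\le\|\Pout^\perp QG\|+\|A\Pout^\perp\|\,\|PLG\|\lesssim\theta .
\end{equation}
For any operator $M$ with values in $\cH$, identity \eqref{e:Delta} gives
\[
\Theta M=-(\Pout^\perp PG)^*(\Pout^\perp G)M
-G^*P\Pout(G\Pi^\perp)(\Pi^\perp M)+G^*P\Pout(G'-G)\Pi M .
\]
If $\|M\|\lesssim1$ and $\|\Pi^\perp M\|\le\theta$, then by Lemma~\ref{l:G} and
\eqref{e:costate} the three terms have norms $\lesssim\theta\epsilon$,
$\lesssim\epsilon\theta$ and $\lesssim\epsilon^2$. Now $\Pi^\perp U=0$,
$\Pi^\perp E\Pin=0$ and $\|\Pi^\perp EG\|=\|\Pin^\perp G\|\le\theta$. Therefore
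\begin{equation}\label{e:Theta}
\|\Theta U\|+\|\Theta E\Pin\|+\|\Theta EG\|\lesssim\epsilon(\epsilon+\theta).
\end{equation}
Next, $L^tG=G(EG)^t$. Also $(EG)^t=EL^{t-1}G$ for $t\ge1$, so that
$\sum_t\|(EG)^t\|^2\lesssim1$. From \eqref{e:P1}, \eqref{e:dQ} and
\eqref{e:Theta} we deduce
\[
\|G^*P_1G\|\lesssim\|G^*\Delta_QG\|+\|\Theta EG\|
\lesssim\epsilon(\epsilon+\theta).
\]
Inserting this and \eqref{e:Theta} in \eqref{e:K1} gives
$\|K_1\Pin\|\lesssim\epsilon(\epsilon+\theta)$. Since $\tilde A=\tilde A\Pin$, we
have $\tilde K=\tilde K\Pin$. Hence, by \eqref{e:taylor},
\[
\|\tilde K-K\Pin\|=\|(\tilde K-K)\Pin\|\lesssim\epsilon(\epsilon+\theta).
\]

\paragraph{The iterated gain}
We have just bounded $(K'-K)\Pin=\tilde K-K\Pin$. Put $\Omega=W^{-1}B^*P$ and
$\tilde\Omega=(R+\tilde B^*\tilde P\tilde B)^{-1}\tilde B^*\tilde P$. Then
$\|\tilde\Omega-\Omega\|\lesssim\epsilon$ by Lemma~\ref{l:G} and \eqref{e:first},
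and $\|\Omega\Pout^\perp\|\lesssim\theta$ by \eqref{e:costate}. Thus each term in
\[
(K-K')\Pin^\perp=\tilde\Omega\Pout(A'-A)\Pin^\perp
+(\tilde\Omega-\Omega)\Pout A\Pin^\perp-\Omega\Pout^\perp A\Pin^\perp
\]
has norm $\lesssim\epsilon(\epsilon+\theta)$. This completes the proof of
\eqref{e:second}. For small $c_0$, \eqref{e:robust} also applies to $A+BK'$.

\paragraph{Balanced constructions}
Condition (L) implies $\cE_y(\Vin)\le2r$ and $\cE_x(\Vout)\le2r$. In its first
case this is monotonicity. In its second case, the lists $(x_i)$ and $(y_i)$
agree up to order after $N$ entries are deleted from each, so
$|\cE_x(V)-\cE_y(V)|\le\kappa N/n\le r$ for every $V$. By \eqref{e:anyV}, the
first two terms of $\theta$ are $\lesssim\epsilon$.

For the third term we use (W). If $QV_y\subseteq\Vout$, then
$\Pout^\perp QG=\Pout^\perp Q\Pi_{V_y}^\perp G$, whose norm is at most
$\|Q\|\epsilon$ by \eqref{e:anyV}. For a reconstruction weight,
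$\Pout^\perp QG=q\Pout^\perp G+(C\Pout^\perp)^*Q'CG$. Here $q\le\|Q\|$, and
$\|C\Pout^\perp\|\lesssim\epsilon$ by Appendix~\ref{app:G}. In both cases
$\theta\lesssim\epsilon$.\qed

\section{Proof of Theorem~\ref{t:lower}}\label{app:lower}

\subsection{A solvable family}

Fix a state $x_\star$ and let $z_\star=\psi(x_\star)$. Take
$f(x,u)=x_\star+\mathfrak B(u-1)$ and $u_i=1$, so that $y_i=x_\star$ and
$V_y=\spa\{z_\star\}$. At least half of the $x_i$ will equal $x_\star$.

Let $\mathbf 1=n^{-1/2}(1,\dots,1)$. Then $G=z_\star\otimes g$, where
$g=(a,b)=S^*(SS^*+I)^{-1}\mathbf 1$ minimizes
\[
\Psi(v)=\|\mathbf 1-Sv\|^2+\|v\|^2
\]
over $\cH$. Similarly $\tilde G=z_\star\otimes\tilde g$, where
$\tilde g=(\tilde a,\tilde b)$ is obtained by replacing $S$ with $S\Pi$, and
minimizes $\Psi$ over $\Vin\times\R$. Both vectors have norm at most $1/2$, since
$s/(s^2+1)\le1/2$ for every singular value $s$. The normal equation reads
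\begin{equation}\label{e:ci}
g=\frac1n\sum_ic_i\phi_i,\qquad c_i=1-\ip{g,\phi_i}\in[\tfrac14,2].
\end{equation}
As $k\ge0$, it follows that $b\in[\frac14,\frac12]$ and
$\alpha:=a(x_\star)\in[\frac18,\frac12]$. The normal equation also gives
$\Psi(g)=\ip{\mathbf 1-Sg,\mathbf 1}=b$, and in the same way
$\Psi(\tilde g)=\tilde b$. By strong convexity,
\begin{equation}\label{e:bgap}
\tilde b-b\ge\|\tilde g-g\|^2\ge\|\Pin^\perp a\|^2 .
\end{equation}

The equation $p=1+R\alpha^2p/(R+b^2p)$ has a root $p\in[1,\frac43]$, by the
intermediate value theorem. Substitution in \eqref{e:dare2} shows that
\[
P=I+\frac{Rp}{R+b^2p}\,a\otimes a,\qquad
K=-\frac{bp}{R+b^2p}\ip{a,\cdot},\qquad L=\frac{R}{R+b^2p}\,A
\]
is a solution. It satisfies $\|P\|\le\frac43$, $\|K\|\le\frac13$ and
$\|L\|\le\frac12$, so it is stabilizing and we may take $\Gamma=2$. Moreover,
\begin{equation}\label{e:Klow}
|Kz|\ge|\ip{a,z}|/9\qquad\text{for all }z\in\cH_1 .
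\end{equation}
The formulas for $P,K,L$ and their upper bounds also hold for the approximate
model. In particular $\|A+B\tilde K\|\le\frac23$, so \eqref{e:diff} applies to
$\tilde K$ for any landmarks.

\begin{lemma}\label{l:reduction}
For $x_0=x_\star$, we have $\max_R(\gap)\ge c\|\Pin^\perp a\|^4$ with an absolute
constant $c>0$.
\end{lemma}
\begin{proof}
Let $\eta_R=Kz_\star$, $\tilde\eta_R=\tilde Kz_\star$ and
$D=\max_R|\tilde\eta_R-\eta_R|$. The term $t=0$ in \eqref{e:diff} gives
$\max_R(\gap)\ge D^2$. By \eqref{e:bgap}, it suffices to show that
$\tilde b-b=O(D)$. This is trivial if $D>1/144$, so assume $D\le1/144$. By
\eqref{e:Klow}, $|\eta_R|\ge1/72$, so all four gains have modulus in
$[1/144,1/3]$. In particular $\tilde a(x_\star)\tilde b\ne0$.

With $l=\alpha+b\eta_R$, equations \eqref{e:dare} and \eqref{e:dare2} give
$R\eta_R=-bpl$ and $p(1-\alpha l)=1$. Eliminating $p$ and dividing by
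$\alpha b\eta_R$, we find
\[
R\eta_R-\frac1{\eta_R}=R\mu_1+\mu_2,\qquad\text{where }
\mu_1=\frac{1-\alpha^2}{\alpha b},\quad\mu_2=\frac b\alpha .
\]
The same holds with tildes. Solving these linear equations for $R=1,2$ shows that
$(\mu_1,\mu_2)$ and $(\tilde\mu_1,\tilde\mu_2)$ are bounded by an absolute
constant and differ by $O(D)$. Finally, $b^2=\mu_2^2/(1+\mu_1\mu_2)$ with
$1+\mu_1\mu_2=\alpha^{-2}\ge4$, and likewise with tildes. Hence
$\tilde b^2-b^2=O(D)$. Since $\tilde b+b\ge1/2$, the claim follows.
\end{proof}

For the plain construction we use a second estimate. Suppose that
$z_\star\in V_x$ and $\cE_x(V_y)\le r$. Then \eqref{e:r} holds, and
$\theta=\|\Pi_{V_y}^\perp a\|\le2r$ by \eqref{e:ci}. For small $r$,
\eqref{e:expansion} and \eqref{e:Klow} give
\begin{equation}\label{e:plainlow}
(\gap)^{1/2}\ge\tfrac19\,|\ip{a,\Pin^\perp\psi(x_0)}|-O(r^2),
\end{equation}
with an absolute implied constant.

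\subsection{The three datasets}

\paragraph{Part (a)}
We use the bump function argument familiar from lower bounds for quadrature
\cite{novak}. Let $x_0=x_\star$ and $n=4m$. The $x_i$ consist of $2m$ copies of
$x_\star$ and of $2m$ points at mutual distance at least $t$, where $t\le1$. The
open balls of radius $t/2$ around the latter are disjoint, so $m$ of them contain
no input landmark. Call their centers $\xi_1,\dots,\xi_m$.

Fix a smooth $\varphi\ge0$ with $\varphi(0)=1$, supported in the open ball of
radius $1/2$, and set $h=\sum_j\varphi((\cdot-\xi_j)/t)$. Then $h\perp\Vin$, and
$\ip{h,a}\ge1/16$ by \eqref{e:ci}. Since the supports are disjoint,
$\|h\|_{H^s}=O(\sqrt m\,t^{d/2-s})$ for each integer $s\ge0$. The interpolation
inequality for Sobolev norms extends this to $s=\nu+d/2$. Therefore
\[
\|\Pin^\perp a\|\ge\ip{h,a}/\|h\|\ge c\,m^{-1/2}t^{\nu}.
\]
Apply Lemma~\ref{l:reduction}. The choice $t=1$ gives the first claim. A grid in
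$[0,1]^d$ with $t=1/\lceil(2m)^{1/d}\rceil$ gives the second.

\paragraph{Part (b)}
Fix two distinct points $x',x_\star$ of the cube, and let
$s^2=1-k(x',x_\star)^2$ with $s>0$. Take $n=2m$, $x_1=x'$ and $x_i=x_\star$ for
$i\ge2$. With probability at least $1-m/n=1/2$, the point $x'$ is not an input
landmark, and then $V_x=V_y$. On this event, the enriched construction with
$x_0=x_\star$ has $\Vin=V_y$. Hence $\|\Pin^\perp a\|=c_1s/n\ge s/(8m)$, and
Lemma~\ref{l:reduction} gives the first claim. For the plain construction take
$x_0=x'$. Then $\cE_x(V_y)\le1/(2m)$ and
$\ip{a,\Pin^\perp\psi(x')}\ge s^2/(8m)$, so \eqref{e:plainlow} gives the second.

\paragraph{Part (c)}
Let $v_0,\dots,v_{2m}\in\R^{2m+1}$ be orthogonal vectors of squared length
$\log(m+1)$. Take $x_\star=v_0$, $x_0=0$ and $n=4m$. The $x_i$ consist of $2m$
copies of $v_0$ and of $v_1,\dots,v_{2m}$. With $\sigma=(m+1)^{-1/2}$, we have
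$k(0,v_j)=\sigma$, and $k(v_j,v_l)=\sigma^2$ for $j\ne l$. Hence
\[
\psi(v_j)=\sigma z_0+\sqrt{1-\sigma^2}\,e_j ,
\]
where $z_0=\psi(0)$ and $e_0,\dots,e_{2m}$ are orthonormal. It follows that
$\cE_x(V_y)\le(2m\sigma+\sqrt{2m})/(4m)\le m^{-1/2}$.

Let $\mathcal I$ be the set of $j$ such that $v_j$ is an input landmark. It has at
most $m$ elements, and it contains $0$ with probability at least $1/2$. Put
$h=z_0-m^{-1/2}\sum_{j\in\mathcal I}e_j$. Then $h(v_j)=0$ for $j\in\mathcal I$,
and $h(v_j)=\sigma$ otherwise. Also $h\in\Vin+\spa\{z_0\}$, $\ip{h,z_0}=1$ and
$\|h\|^2\le2$. Consequently $\Pin^\perp z_0=h/\|h\|^2$. At least $m$ of the points
$v_1,\dots,v_{2m}$ are not landmarks, so \eqref{e:ci} gives
$\ip{a,\Pin^\perp z_0}\ge\sigma/32$. On the event $0\in\mathcal I$, we conclude
from \eqref{e:plainlow} that $(\gap)^{1/2}\ge\sigma/288-O(1/m)$.\qed

\end{document}
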